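\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Least-square landscapes with $N^{o(1)}$ stationary points and convex bodies with $N^{o(1)}$ concurrent normals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every linear least-square problem on the unit sphere in $\R^N$ has at least $2N$ stationary points for a suitable data vector. For nonlinear problems we show that no positive power of $N$ is a lower bound. For every $\gamma>0$ we construct smooth maps, arbitrarily close to the identity, whose loss has at most $C_\gamma N^\gamma$ stationary points for all data vectors. Equivalently, there are smooth convex bodies with only $N^{o(1)}$ normals through any point, where the concurrent normals conjecture predicts a point with $2N$. A bound $o(N)$ holds on an open set of maps.
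\end{abstract}

\section{Introduction}

A basic task of constrained data fitting can be stated as follows.\\[0.5ex]
{\sf Least-square problem on a sphere}: {\it Given a smooth map $V$ from the unit sphere $S^{N-1}$ to $\R^M$, $M\ge N$, and a data vector $b\in\R^M$, find $x\in S^{N-1}$ for which $V(x)$ is nearest to $b$.}\\[0.5ex]
Its landscape is the loss function
\begin{equation}\label{loss}
H(x)=\tfrac12\|V(x)-b\|^2,\qquad x\in S^{N-1},
\end{equation}
and we write ${\cal N}(V,b)$ for the number of stationary points of $H$.

The linear case $V(x)=Ax$ is one column of the oblique Procrustes problem of Browne \cite{Browne}. Fyodorov and Tublin \cite{FT1,FT2} computed the mean of ${\cal N}$ for Gaussian $A$ and $b$. As the variance of $b$ grows, ${\cal N}$ descends along a staircase from $2N$ to $2$, an instance of the topology trivialization of \cite{FLD}. Among the open questions of \cite{FT1} is what happens to such landscapes when $V$ is nonlinear.

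The bottom of the staircase is topological, since every function has a minimum and a maximum. The top is common to all linear problems: at $b=0$ the unit eigenvectors of $A^TA$ give at least $2N$ stationary points. Is the top also forced by topology, so that no nonlinear problem is simpler than the linear one?

A point $x$ is stationary exactly when $b$ lies on a normal to $V(S^{N-1})$ at $V(x)$. For convex hypersurfaces our question is therefore an old one in geometry. The {\it concurrent normals conjecture} \cite[Problem A3]{CFG} asserts that every convex body in $\R^N$ has an interior point lying on the normals of at least $2N$ boundary points. It is elementary for $N=2$. It was proved by Heil \cite{Heil} for $N=3$, and by Pardon \cite{Pardon} for $N=4$ and $C^{1,1}$ boundary. For smooth bodies and all $N\ge3$, Martinez-Maure \cite{MM} found points with six normals under mild conditions, see also \cite{GP}. Polytopes always have a point with at least $2N+2$ normals \cite{NPS}. The conjecture is discussed from a symplectic viewpoint in \cite{DE}.

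The goal of this paper is to determine the exponent of growth of the number of stationary points that a suitable $b$ can always produce. The conjecture predicts the exponent one. We prove that it is zero.

\begin{theorem}\label{main}
For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. For every $N\ge2$ there are $C^\infty$ embeddings $V:S^{N-1}\to\R^N$, arbitrarily $C^\infty$-close to the identity, such that
\[
{\cal N}(V,b)\le C_\gamma N^\gamma\qquad\text{for all }b\in\R^N .
\]
The image of $V$ bounds a smooth convex body of positive curvature, and no point of $\R^N$ lies on the normals of more than $C_\gamma N^\gamma$ of its boundary points.
\end{theorem}

Thus the conjecture fails in all sufficiently high dimensions, and it cannot be repaired by replacing $2N$ with any positive power of $N$. The theorem extends to $M>N$ by appending zero components to $V$. Its examples have very degenerate stationary points for some $b$. The next result shows that a linear lower bound cannot be recovered by assuming genericity or analyticity.

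\begin{theorem}\label{open}
For every $\gamma>0$ and all sufficiently large $N$ there is a non-empty $C^\infty$-open set of embeddings $V:S^{N-1}\to\R^N$, bounding convex bodies of positive curvature, such that ${\cal N}(V,b)\le\gamma N$ for all $b\in\R^N$. In particular, some polynomial maps $V$ have this property.
\end{theorem}

Since the bounds hold for every $b$, they hold for every noise variance and every realization of the noise. The constants come from compactness arguments and are not explicit.

\section{Qualitative considerations and block landscapes}

Let $h$ be a smooth function on $S^{N-1}$. The stationary points of $h-\la v,\cdot\ra$ will be called the stationary points of $h$ {\it in the field} $v\in\R^N$. They solve $\nabla_Sh(x)=v^\top$, where $\nabla_S$ is the spherical gradient and $v^\top=v-\la v,x\ra x$. For any smooth extension of $h$ this is the Lagrange system
\begin{equation}\label{lagr}
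\nabla h(x)-2\lambda x=v,\qquad \la x,x\ra=1 .
\end{equation}
If $|v|$ is large compared with $\|h\|_{C^2}$, there are exactly two solutions, both non-degenerate.

For small $c>0$ the function $1+ch$ is the support function of a convex body of positive curvature. Its boundary is parametrized by
\begin{equation}\label{V}
V(x)=(1+ch(x))\,x+c\nabla_Sh(x),
\end{equation}
and $dV$ maps $x^\perp$ onto itself. Hence $x$ is stationary for \eqref{loss} if and only if $c\nabla_Sh=b^\top$. It therefore suffices to construct functions $h$ with few stationary points in every field.

We split the coordinates as $(y,x_1,\dots,x_k)$, with $y\in\R^m$ and {\it blocks} $x_a\in\R^{r_a}$, and start from functions of the form
\begin{equation}\label{block}
h=G(y,|x_1|^2,\dots,|x_k|^2).
\end{equation}
A {\it $k$-block landscape} is a function $G(y,t)$ which is smooth near
\[
\Delta=\Big\{(y,t)\in\R^m\times[0,\infty)^k:\ |y|^2+\sum_at_a=1\Big\}
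\]
and whose derivatives $s_a=\partial G/\partial t_a$ satisfy $s_1<\dots<s_k$ on $\Delta$. The $s_a$ play the role of the eigenvalues of $A^TA$. In the field $(w,v_1,\dots,v_k)$ the Lagrange equations read
\begin{equation}\label{blockeq}
\nabla_yG-2\lambda y=w,\qquad 2(s_a-\lambda)x_a=v_a .
\end{equation}
If $\lambda$ differs from all $s_a$, then each $x_a$ is a multiple of $v_a$. The number of such solutions does not depend on the dimensions $r_a$. If $\lambda=s_i$, then $v_i=0$ and $x_i$ can be rotated freely, which gives a sphere of solutions, possibly of radius zero. This happens exactly when $(w,|v_1|^2,\dots,|v_k|^2)$ belongs to the compact set $D_i=F_i(\Delta)$, where
\begin{equation}\label{focal}
F_i(y,t)=\Big(\nabla_yG-2s_iy,\ \big(4(s_a-s_i)^2t_a\big)_{a=1}^k\Big).
\end{equation}

When the rotational symmetry is broken by a small quadratic term, a stationary sphere in block $i$ splits into as many as $2r_i$ points. For the linear problem all $D_i$ contain the origin, and these contributions add up to $2N$. We call $G$ {\it separated} if no three of the sets $D_i$ have a common point. The main step is the following.

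\begin{proposition}\label{sep}
Separated $k$-block landscapes exist for every $k\ge2$.
\end{proposition}

The number three cannot be lowered. Indeed, the functions $G(y,(1-|y|^2)e_i)$ all agree for $|y|=1$. Any two of them therefore have equal gradients somewhere in the ball, so any two sets $D_i$ meet.

For a separated landscape at most two blocks carry stationary spheres in any given field. Breaking the symmetry once will give about $4N/k$ stationary points. Repeating the construction inside each block will multiply the dimension by $k$ and the count only by about $2$.

\subsection{Separating the blocks}

Two operations preserve separation. The first is a $C^1$-small perturbation of $G$, by compactness. The second is {\it extraction} of coordinates from a block: one replaces $t_a$ by $t_a+|\xi|^2$ and regards $\xi$ as part of $y$. The old map $F_i$ is then recovered from the new one by adding the squared norm of its $\xi$-component to its $t_a$-component.

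We shall split the highest block into two, numbered $k$ and $k+1$, and remove the sphere of block $k$ whenever both block $k+1$ and a lower block $i$ carry spheres. The device is the function $-\alpha^2+\beta^2+\phi(\alpha+\beta)$. Its only stationary point is $\alpha=-\beta=\phi'(0)/2$, so a small but steep $\phi$ pushes the saddle out of the admissible region. Moving a saddle through a boundary is a familiar operation in Morse theory, cf.\ \cite{BNR}. Here $\alpha$ and $\beta$ are extracted from blocks $i$ and $k+1$, where the field vanishes.

The difficulty is that $\phi$ must be switched on at the middle sphere and off at the other two, although a point of $S^{N-1}$ does not determine the multiplier $\lambda$. We add coordinates $\eta_a$ from which $\lambda$ can be read off whenever another block carries a sphere.

\begin{proof}[Proof of Proposition \ref{sep}]
For $k=2$ take $m=0$ and $G=t_2$. Let $G$ be a separated $k$-block landscape. We construct one with $k+1$ blocks.

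{\it Preparation.} We may assume that
\begin{equation}\label{distinct}
F_i(\tau)\ne F_k(\tau)\qquad\text{for all }\tau\in\Delta,\ i<k .
\end{equation}
Indeed, equality forces $y=0$, and $2s_a=s_i+s_k$ for each $a$ with $t_a>0$. There is only one such $a$, so $\tau=(0,e_a)$. These finitely many relations are destroyed by adding a small generic linear function of $t$ to $G$.

The compact sets $F_k^{-1}(D_i)$, $i<k$, are pairwise disjoint. Choose smooth functions $\pi_i$ with disjoint supports such that $\pi_i=1$ near $F_k^{-1}(D_i)$. Let $\kappa$ be a smooth injective map from $\R^{m+k}$ to the unit sphere of $\R^{m+k+1}$. Let $\vartheta$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$.

{\it Construction.} The new landscape depends on $t_1,\dots,t_{k+1}$, and $y$ is supplemented by $\eta_a\in\R^{m+k+1}$ and $\alpha_a\in\R$ for $a=1,\dots,k$. Put
\[
T_a=t_a+|\eta_a|^2+\alpha_a^2\quad(a<k),\qquad T_k=t_k+t_{k+1}+|\eta_k|^2+\alpha_k^2 .
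\]
On the new constraint set $\Delta'$ we have $\tau:=(y,T)\in\Delta$. For a small $\delta>0$ define
\[
\Gamma(\tau,\eta)=G(\tau)+\delta\sum_{a=1}^k\la\kappa(\tau),\eta_a\ra,\qquad
d_i=\frac{\partial\Gamma}{\partial T_k}-\frac{\partial\Gamma}{\partial T_i}>0\quad(i<k).
\]
Let $\tau^i\in\Delta$ be obtained from $\tau$ by moving the summand $\alpha_i^2$ from $T_i$ to $T_k$. Then
\begin{equation}\label{morse}
\Gamma(\tau,\eta)=\Gamma(\tau^i,\eta)-L_i^2,\qquad
L_i=\alpha_i\Big(\int_0^1d_i\big(\tau+u(\tau^i-\tau),\eta\big)\,du\Big)^{1/2},
\end{equation}
and $L_i$ is smooth near $\Delta'$. For a second small parameter $\eps>0$ set
\begin{gather*}
R=\la\kappa(\tau),\eta_k\ra,\qquad
R_i=\delta\la\kappa(\tau^i),\eta_i\ra-d_i(\tau^i,\eta)|\eta_i|^2,\\
\chi_i=\pi_i(\tau)\,\vartheta(\eps^{-1/2}R)\,\vartheta(\eps^{-5/2}R_i),\qquad
\phi(u)=3\eps u\,\vartheta(\eps^{-5}u),
\end{gather*}
and finally
\begin{equation}\label{new}
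G'=\Gamma(\tau,\eta)+\eps^2\big(t_{k+1}+|\eta_k|^2+\alpha_k^2\big)+\sum_{i<k}\chi_i\,\phi(L_i+\eps\alpha_k).
\end{equation}
We fix $\delta$ first and then let $\eps\to0$. Constants in estimates involving $\eps$ may depend on $\delta$. We have
\begin{equation}\label{sizes}
\phi=O(\eps^6),\qquad \phi'=O(\eps),\qquad \phi\,d\chi_i=O(\eps^{7/2}).
\end{equation}
Hence $G'-\Gamma=O(\eps)$ in $C^1$. Also $\partial_{t_{k+1}}G'-\partial_{t_k}G'=\eps^2$ exactly. So $G'$ is a $(k+1)$-block landscape. Denote its maps \eqref{focal} by $F'_j$.

Suppose that three of their images have a common point. Combine components as for extraction, and add the $t_k$- and $t_{k+1}$-components together. This turns $F'_j$ into $F_{\min(j,k)}(\tau)+O(\delta)+O(\eps)$. Since $G$ is separated, for small $\delta$ and then small $\eps$ the three indices must be $i,k,k+1$ with $i<k$. Thus
\begin{equation}\label{triple}
F'_i(p_0)=F'_k(p_1)=F'_{k+1}(p_2)
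\end{equation}
for some $p_0,p_1,p_2\in\Delta'$. The same approximation and compactness show that $\pi_i=1$ near $\tau(p_1)$ and $\tau(p_2)$. Together with \eqref{distinct} they also give
\begin{equation}\label{apart}
|\kappa(\tau(p_0))-\kappa(\tau(p_2))|\ge c>0,
\end{equation}
with $c$ independent of $\eps$.

If $\zeta$ is one of the coordinates in $(\eta,\alpha)$, the $\zeta$-component of $F'_j$ is $\partial^j_\zeta G'$, where
\[
\partial^j_\zeta=\partial_\zeta-2\zeta\,\partial_{t_j}.
\]
Write $\omega_a$ and $w_a$ for the $\eta_a$- and $\alpha_a$-components of the common value \eqref{triple}.

{\it Step 1: the cut-offs vanish near $p_0$.} Computing $\omega_k$ at $p_0$ and at $p_2$ gives
\[
\big(\delta\kappa(\tau)+2d_i\eta_k\big)(p_0)=\delta\kappa(\tau(p_2))+O(\eps).
\]
Take the scalar product with the unit vector $\kappa(\tau(p_0))$. By \eqref{apart} we get $2d_iR\le-\delta c^2/2+O(\eps)$ at $p_0$. So the factor $\vartheta(\eps^{-1/2}R)$, and with it the whole last sum in \eqref{new}, vanishes near $p_0$. Consequently
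\begin{equation}\label{cert}
w_i=0,\qquad \omega_i=\delta\kappa(\tau(p_0)),\qquad |\omega_i|=\delta ,
\end{equation}
and these identities are exact.

{\it Step 2: the equations at $p_1$ and $p_2$.} Let $(j,e)=(k,0)$ at $p_1$ and $(j,e)=(k+1,\eps^2)$ at $p_2$. By \eqref{morse}, near both points
\begin{equation}\label{local}
G'=\Gamma(\tau^i,\eta)+\eps^2\big(t_{k+1}+|\eta_k|^2+\alpha_k^2\big)-L_i^2+\chi_i\,\phi(L_i+\eps\alpha_k).
\end{equation}
The operator $\partial^j_{\alpha_k}$ annihilates $\tau$, $\tau^i$ and $L_i$. The operator $\partial^j_{\alpha_i}$ annihilates $\tau^i$, so \eqref{morse} gives $\partial^j_{\alpha_i}L_i^2=2\alpha_id_i(\tau,\eta)$. It follows that $\partial^j_{\alpha_i}L_i$ is bounded below by a positive constant. With $Z=\chi_i\phi'-2L_i$, the equation $w_i=0$ becomes
\begin{equation}\label{Z}
Z\,\partial^j_{\alpha_i}L_i=2e\alpha_i-\phi\,\partial^j_{\alpha_i}\chi_i .
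\end{equation}
By \eqref{sizes} this gives $Z=O(\eps^2)$, hence $L_i=O(\eps)$ and $\alpha_i=O(\eps)$. A second use of \eqref{Z} gives $Z=O(\eps^3)$. The differential of the last two terms of \eqref{local} is therefore
\[
Z\,dL_i+\eps\chi_i\phi'\,d\alpha_k+\phi\,d\chi_i=\eps\chi_i\phi'\,d\alpha_k+O(\eps^3).
\]
Writing $d_i=d_i(\tau^i,\eta)$, we obtain at both points
\begin{align}
\omega_i&=\delta\kappa(\tau^i)-2(d_i+e)\eta_i+O(\eps^3),\label{read1}\\
\omega_k&=\delta\kappa(\tau^i)+2(\eps^2-e)\eta_k+O(\eps^3).\label{read2}
\end{align}
Note also that $\tau^i=\tau+O(\eps^2)$ there.

{\it Step 3: reading the multiplier.} Take squared norms in \eqref{read1} and use $|\omega_i|=\delta$. After division by $4(d_i+e)$ the result is
\begin{equation}\label{Ri}
R_i=e|\eta_i|^2+O(\eps^3).
\end{equation}
At $p_2$, relations \eqref{apart}, \eqref{cert} and \eqref{read1} bound $|\eta_i|$ away from zero. Thus $\eps^{-5/2}R_i(p_2)\to\infty$, and $\chi_i$ vanishes near $p_2$. Applying $\partial^{k+1}_{\alpha_k}$ to \eqref{local} we conclude that
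\begin{equation}\label{cert2}
w_k=0 .
\end{equation}
Next, \eqref{read2} at $p_2$ gives $|\omega_k|^2=\delta^2+O(\eps^3)$. At $p_1$ it gives $|\omega_k|^2=\delta^2+4\delta\eps^2R+O(\eps^3)$. Hence $R(p_1)=O(\eps)$, while $R_i(p_1)=O(\eps^3)$ by \eqref{Ri}. Therefore $\chi_i=1$ near $p_1$.

{\it Step 4: the contradiction.} At $p_1$ equations \eqref{Z} and \eqref{cert2} now read
\[
2L_i=\phi'(L_i+\eps\alpha_k),\qquad 2\eps\alpha_k=-\phi'(L_i+\eps\alpha_k).
\]
Adding them gives $L_i+\eps\alpha_k=0$. Since $\phi'(0)=3\eps$, we find $\alpha_k=-3/2$. This is impossible on $\Delta'$, so $G'$ is separated.
\end{proof}

\subsection{Removing degeneracies}

We next arrange that each block carries at most one stationary sphere, and that the remaining stationary points are finite in number. Let $z=(y,(x_a)_{a\ne i})$. Substituting $|x_i|^2=1-|z|^2$ in \eqref{block} defines a function $g_i(z)$ on the closed unit ball, with
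\[
\nabla g_i=\Big(\nabla_yG-2s_iy,\ \big(2(s_a-s_i)x_a\big)_{a\ne i}\Big).
\]
Consider the property
\begin{itemize}
\item[$(E_i)$] $\nabla g_i$ is injective and has invertible derivative on the closed ball.
\end{itemize}
It is stable under $C^2$-small perturbations of $G$. If it holds when all $r_a=1$, it holds for all $r_a$. Indeed, $x_a$ is a multiple of the $a$-th component of $\nabla g_i$, and transverse directions add only the non-zero eigenvalues $2(s_a-s_i)$ to the Hessian. In particular, $(E_i)$ survives extraction from any block $a\ne i$.

The system \eqref{blockeq} with the spherical constraint and all $r_a=1$ will be called the {\it reduced system}.

\begin{proposition}\label{reg}
For every $k\ge2$ there are a polynomial separated $k$-block landscape with $m\ge k$ and a number $B\ge2$ such that $(E_1),\dots,(E_k)$ hold and, in every field, the reduced system has finitely many complex solutions, of total multiplicity at most $B$.
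\end{proposition}

\begin{proof}
Start from Proposition \ref{sep} and treat $i=1,\dots,k$ in turn. Write $g_i=\tilde g(\tau)$, where now $\tau=(y,(t_a)_{a\ne i})$. Extract from block $i$ a vector $\xi$ with one component for each component of $\tau$, and add to $G$ the term
\[
\eps\la\tau,\xi\ra-\tfrac12\eps^3\sum_lc_l\xi_l^2 .
\]
Here $c_l=1$ if $\tau_l$ is a component of $y$, and $c_l={\rm sign}(a-i)$ if $\tau_l=t_a$. For small $\eps$ this preserves separation and $(E_1),\dots,(E_{i-1})$.

Put $q_l=\partial_l\tilde g(\tau)+\eps\xi_l$. If $\tau_l=t_a$ then $c_lq_l>0$. The new $\nabla g_i$ has components $q_l$ in the directions of $y$, $2q_lx_a$ in the directions $x_a$, and $\eps\tau_l-\eps^3c_l\xi_l$ in the directions $\xi_l$. If two points have the same gradient, the last components give
\[
c_l(q_l-q_l')=\eps^{-1}(\tau_l-\tau_l')+O(|\tau-\tau'|).
\]
Suppose $\tau\ne\tau'$, and take $l$ maximizing $|\tau_l-\tau'_l|$, say with $\tau_l>\tau_l'$. Then $c_lq_l>c_lq_l'$. This contradicts $q_l=q_l'$ if $\tau_l$ is a component of $y$, and $t_aq_l^2=t_a'q_l'^2$ if $\tau_l=t_a$. Hence $\tau=\tau'$, then $\xi=\xi'$, and then $x_a=x_a'$.

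The same argument applies to a vector in the kernel of the Hessian, with differences replaced by derivatives. In the case $\tau_l=t_a$ one uses the relation $q_l\dot t_a+2t_a\dot q_l=0$, whose first term is non-zero and whose second cannot have the opposite sign. Thus $\dot\tau=0$, then $\dot\xi=0$, and then $\dot x_a=0$. This proves $(E_i)$. After the $k$ extractions we have $m\ge k$.

Now approximate $G$ in $C^2$ by a polynomial and add a small multiple of $\sum y_l^{2D}+\sum t_a^D$. Here $D-1$ is a prime larger than $n=m+k$, and is so large that the leading form of $h$ in the reduced variables $X=(y,x)\in\R^n$ is a multiple of $\sum X_l^{2D}$.

The multiplier is determined by $X$. The complex solutions $X$ form the algebraic set on which $\sum X_l^2=1$ and $\nabla h-v$ is parallel to $X$. If this set were infinite, it would be unbounded, and it would have an asymptotic direction $X\ne0$ with
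\[
\sum_lX_l^2=0,\qquad X_l^{2D-1}X_{l'}=X_{l'}^{2D-1}X_l\quad\text{for all }l,l'.
\]
Up to a common factor, the non-zero $X_l^2$ would be $(D-1)$-th roots of unity. In a vanishing sum of such roots the number of terms is divisible by the prime $D-1$, which exceeds $n$. So the set is finite, and B\'ezout's theorem allows $B=2(2D-1)^n$.
\end{proof}

\subsection{Asymptotic analysis}

From now on $k$ is fixed, $G,m,B$ are given by Proposition \ref{reg}, and $N\ge m+2k$. Since $m\ge k$, we can write
\begin{equation}\label{dims}
N=m+r_1+\dots+r_k,\qquad 2\le r_a\le N/k .
\end{equation}

We use the following consequence of the Malgrange preparation theorem \cite[Ch.~VII, \S2]{GG}. If a smooth map $\R^n\to\R^n$ has a local algebra of finite dimension $\ell$ at $p$, then every point near the image of $p$ has at most $\ell$ preimages near $p$. For a polynomial map, $\ell$ is the complex multiplicity.

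\begin{lemma}\label{mult}
Let the real zeros of a polynomial map $\Phi:\R^n\to\R^n$ be isolated in $\C^n$ and have total multiplicity at most $\ell$. If $\Phi_j\to\Phi$ in $C^\infty$ near a compact set $K$, then $\Phi_j$ has at most $\ell$ zeros in $K$ for all large $j$.
\end{lemma}

\begin{proof}
Otherwise pass to a subsequence with more than $\ell$ zeros and with $\|\Phi_j-\Phi\|_{C^j}\le2^{-j^2}$. Take a smooth $\beta$ supported in $(3/4,5/4)$ with $\beta(1)=1$. Then $\Psi(x,t)=\Phi(x)+\sum_j\beta(2^jt)(\Phi_j-\Phi)(x)$ is smooth, and $\Psi(\cdot,2^{-j})=\Phi_j$. At $t=0$ the map $(x,t)\mapsto(\Psi,t)$ has the same local algebras as $\Phi$. The zeros of $\Phi_j$ in $K$ accumulate only at zeros of $\Phi$, so the quoted result gives a contradiction.
\end{proof}

\subsubsection{One scale: a sub-extensive number of stationary points}

\begin{proof}[Proof of Theorem \ref{open}]
Let $Q_a={\rm diag}(1,\dots,r_a)$ and
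\[
h_\eps=G(y,|x_1|^2,\dots,|x_k|^2)+\eps\sum_a\la Q_ax_a,x_a\ra .
\]
We claim that for small $\eps>0$, in every real field, the real solutions of \eqref{lagr} are isolated over $\C$ and have total multiplicity at most $4N/k+3B$. Large fields give two simple solutions. So it suffices to consider a sequence with $\eps\to0$ along which the fields converge. The real solutions then accumulate at solutions of \eqref{blockeq} in the limit field.

Consider first limit solutions with $\lambda\ne s_a$ for all $a$. The equations eliminate the components of $x_a$ transverse to a line containing $v_a$. These solutions therefore have the same multiplicities as in the reduced system. By conservation of multiplicity they account for at most $B$.

By separation, limit solutions with $\lambda=s_i$ occur for at most two indices $i$. For each such $i$, property $(E_i)$ determines the value $z_*$ of $z=(y,(x_a)_{a\ne i})$. With $\mu=\lambda-s_i$, the Lagrange system for $h_\eps$ is
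\begin{gather*}
\nabla\Big(g_i+\eps\sum_{a\ne i}\la Q_ax_a,x_a\ra\Big)-2\mu z=(w,(v_a)_{a\ne i}),\\
2(\eps Q_i-\mu)x_i=v_i,\qquad \la x_i,x_i\ra=1-\la z,z\ra ,
\end{gather*}
where the scalar product is extended bilinearly. By $(E_i)$, the first line has a unique holomorphic solution $z(\mu)$ near $z_*$ for $\mu$ in a fixed small disc around $0$. The functions $T(\mu)=1-\la z(\mu),z(\mu)\ra$ converge to a function $T_*$, which is the same as for the reduced system. If $T_*(0)=0$, then $\C\{\mu\}/(T_*)$ is a quotient of a local algebra of that system. So $T_*$ vanishes at $0$ to order at most $B$. Shrink the disc so that $T_*$ has no other zero in its closure.

Every solution satisfies the secular equation
\[
4T(\mu)\prod_{l=1}^{r_i}(\eps l-\mu)^2=\sum_{l=1}^{r_i}v_{il}^2\prod_{l'\ne l}(\eps l'-\mu)^2 .
\]
As $v_i\to0$, Rouch\'e's theorem gives at most $2r_i+B$ roots in the disc. Each root yields at most two solutions, so the solutions are isolated. If all $v_{il}\ne0$, each root yields exactly one. Multiplicities can be computed by counting solutions after a small generic change of $v_i$ and of the constant term of $T$. Hence their sum is at most $2r_i+B$, and the claim follows.

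Fix such an $\eps$. By Lemma \ref{mult} and compactness of bounded sets of fields, every function sufficiently $C^\infty$-close to $h_\eps$ has at most $4N/k+3B$ stationary points in every field. Define $V$ from $h_\eps$ by \eqref{V}. A map close to $V$ parametrizes the boundary of a positively curved body whose support function is close to $1+ch_\eps$, so it obeys the same bound. It remains to take $k>8/\gamma$ and $N>6B/\gamma$. Polynomial maps are $C^\infty$-dense, so the open set contains some.
\end{proof}

\subsubsection{Many scales: a sub-polynomial number of stationary points}

To iterate the construction we need a count which tolerates a weak feedback on the strength of the field. Say that a smooth function $f$ on $S^{r-1}$ has {\it stable count at most $\nu$} if the following holds. For every bounded sequence $v_j\in\R^r$, and every sequence of functions $\Theta_j\to1$ in $C^\infty_{\rm loc}(\R^2)$, the equation
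\begin{equation}\label{stable}
\nabla_Sf(\theta)=\Theta_j\big(f(\theta),\la v_j,\theta\ra\big)\,v_j^\top
\end{equation}
has at most $\nu$ solutions for all large $j$.

Constant sequences show that such an $f$ has at most $\nu$ stationary points in every field. In each dimension some function has finite stable count. One may take $f=\sum\theta_l^{2D}$ with $D-1>r$ prime, by Lemma \ref{mult} and the end of the proof of Proposition \ref{reg}.

\begin{lemma}\label{compose}
Let $f_a$ on $S^{r_a-1}$ have stable count at most $\nu$ for $a=1,\dots,k$, and let $E(\rho)=e^{-1/\rho^2}$. For all small $\eps>0$ the smooth function
\[
h_\eps=G(y,|x_1|^2,\dots,|x_k|^2)+\eps\sum_aE(|x_a|)\,f_a(x_a/|x_a|)
\]
on $S^{N-1}$ has stable count at most $2\nu+B$.
\end{lemma}

\begin{proof}
Suppose not. For $\eps\le1$, fields outside a fixed ball give two non-degenerate stationary points, and hence two solutions of \eqref{stable} for $\Theta$ close to $1$. A diagonal choice therefore gives a sequence along which $\eps\to0$, $\Theta\to1$, the fields $(w,v_1,\dots,v_k)$ converge, and \eqref{stable} for $h_\eps$ has more than $2\nu+B$ solutions. We omit the index of the sequence. All statements below hold sufficiently far along it.

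Let $\mu\in[1/2,2]$ denote the value of $\Theta$ at a solution, and write $x_a=\rho_a\theta_a$ with $|\theta_a|=1$. The multiplier $\lambda$ is bounded. If $x_a=0$ then $v_a=0$. Otherwise the angular and radial equations of block $a$ are
\begin{align}
\eps E(\rho_a)\nabla_Sf_a(\theta_a)&=\mu\rho_av_a^\top,\label{ang}\\
2(s_a-\lambda)\rho_a+\eps E'(\rho_a)f_a(\theta_a)&=\mu\la v_a,\theta_a\ra .\label{rad}
\end{align}
Choose $q_0>0$ so that, for $|q|\le2q_0$ and every unit vector $e$, each function $qf_a-\la e,\cdot\ra$ has exactly two stationary points $\theta_a^\pm(q,e)$, depending smoothly on $(q,e)$, with $\theta_a^\pm(0,e)=\pm e$. Put
\[
q_a=\frac{\eps E(\rho_a)}{\mu\rho_a|v_a|}\in(0,\infty].
\]
Call block $a$ {\it resonant} at a solution if $x_a\ne0$ and $q_a>q_0$.

{\it Step 1: a non-resonant block reduces to one coordinate.} Suppose $v_a\ne0$ and let $e=v_a/|v_a|$. By \eqref{ang} we have $\theta_a=\theta_a^\pm(q_a,e)$. Put $u_a=\pm\rho_a$, with the same sign. Then $(u_a,\mu)$ determines $x_a$. Moreover,
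\[
\la v_a,\theta_a\ra=\pm|v_a|+|v_a|q_a\psi^\pm(q_a,e),\qquad |v_a|q_a=\frac{\eps E(\rho_a)}{\mu\rho_a},
\]
with smooth $\psi^\pm$. Using also \eqref{rad}, we see that each of the quantities
\begin{equation}\label{three}
\eps E(\rho_a)f_a(\theta_a),\qquad \la v_a,x_a\ra-|v_a|u_a,\qquad 2(s_a-\lambda)u_a-\mu|v_a|
\end{equation}
equals, for either sign of $u_a$, a finite sum of terms
\begin{equation}\label{negl}
\eps E(|u_a|)\,|u_a|^{l}\mu^{l'}\psi(q_a,e),\qquad l,l'\in\mathbb Z .
\end{equation}
The smooth functions $\psi$ do not vary along the sequence. We cut them off so that they vanish for $q\ge2q_0$ and are unchanged for $q\le q_0$. The terms \eqref{negl} are then defined for all $u_a\ne0$.

The logarithmic derivatives of $q_a$ in $\rho_a$ and $\mu$ are $2\rho_a^{-3}-\rho_a^{-1}$ and $-\mu^{-1}$. So sums of terms \eqref{negl} are closed under differentiation. Extended by zero at $u_a=0$, they are smooth functions of $(u_a,\mu)$ and are $O(\eps)$ in every $C^n$-norm on $[-2,2]\times[1/2,2]$, {\it uniformly in $v_a$}. We call such functions negligible. If $v_a=0$ and the block is non-resonant, we put $u_a=0$ and represent the quantities \eqref{three} by the zero function.

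{\it Step 2: solutions with no resonant block.} By Step 1 they inject into the solutions $(y,u,\lambda,\mu)$ of a system converging in $C^\infty$ to the reduced system together with the equation $\mu=1$. By Lemma \ref{mult} there are at most $B$ of them.

{\it Step 3: at most two blocks are resonant at some solution.} If block $i$ is resonant, put
\[
T=\rho_i^2,\qquad \xi=f_i(\theta_i),\qquad \zeta=\frac{\la v_i,x_i\ra}{\eps E(\rho_i)} .
\]
Then $|\zeta|\le2/q_0$ and $v_i=O(\eps)$, and \eqref{rad} becomes
\begin{equation}\label{lam}
\lambda-s_i=\eps e^{-1/T}\Big(\frac{\xi}{T^2}-\frac{\mu\zeta}{2T}\Big)=O(\eps).
\end{equation}
Since the $s_a$ are uniformly distinct, no other block is resonant at this solution. Let $z=(y,(u_a)_{a\ne i})$ and $\bar v=(w,(|v_a|)_{a\ne i})$, so that $T=1-|z|^2$. By Step 1 and \eqref{lam},
\begin{equation}\label{sys}
\begin{aligned}
\nabla g_i(z)-\mu\bar v&=\eps e^{-1/T}\Big(\frac{2\xi}{T^2}-\frac{\mu\zeta}{T}\Big)z+n_0,\\
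\mu&=\Theta\Big(g_i(z)+\eps e^{-1/T}\xi+n_1,\ \la\bar v,z\ra+\eps e^{-1/T}\zeta+n_2\Big),
\end{aligned}
\end{equation}
where $n_0,n_1,n_2$ are built from negligible functions and depend only on $(z,\mu)$.

Pass to a subsequence on which the set of blocks that are resonant at some solution is constant. For each $i$ in this set, \eqref{sys} and $v_i\to0$ show that the limit of $(w,|v_1|^2,\dots,|v_k|^2)$ lies in $D_i$. So the set has at most two elements. It remains to show that each accounts for at most $\nu$ solutions.

{\it Step 4: a resonant block contributes at most $\nu$.} Regard $(\xi,\zeta)$ as parameters in the rectangle
\[
{\cal Q}=\{|\xi|\le\|f_i\|_\infty+1,\ |\zeta|\le2/q_0+2\},
\]
and extend the functions $e^{-1/T}T^{-l}$ by zero to $T\le0$. The system \eqref{sys} converges in $C^\infty$ to the system $\nabla g_i(z)=\mu\lim\bar v$, $\mu=1$. By $(E_i)$ the latter has exactly one solution in the closed ball, and it is non-degenerate. By the implicit function theorem, all solutions under consideration are given by smooth functions $z(\xi,\zeta)$ and $\mu(\xi,\zeta)$ on ${\cal Q}$, which converge in $C^\infty$ to constants.

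The parameters enter \eqref{sys} only through terms with a factor $\eps e^{-1/T}T^{-l}$. Implicit differentiation therefore shows that every derivative of positive order of $T(\xi,\zeta)=1-|z(\xi,\zeta)|^2$ is
\begin{equation}\label{flat}
O(\eps|T|^n)\qquad\text{for each fixed }n .
\end{equation}
Choose one solution at which block $i$ is resonant, and let $\rho_*>0$ be its radius. By \eqref{flat} with $n=1$ and Gronwall's inequality, $T>0$ on all of ${\cal Q}$. Define
\[
\Lambda(\xi,\zeta)=\frac{\sqrt T\,e^{1/T}}{\rho_*e^{1/\rho_*^2}},\qquad
v'=\frac{\rho_*v_i}{\eps E(\rho_*)},\qquad\text{so that }|v'|\le2/q_0 .
\]
By \eqref{flat}, all derivatives of positive order of $\log\Lambda$ are $O(\eps)$, however small $\rho_*$ is. Also $\Lambda=1$ at one point. Hence $\Lambda\to1$ in $C^\infty({\cal Q})$.

At each solution where block $i$ is resonant, the definition of $\zeta$ and \eqref{ang} give
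\[
\frac{\zeta}{\Lambda(\xi,\zeta)}=\la v',\theta_i\ra,\qquad
\nabla_Sf_i(\theta_i)=(\mu\Lambda)(\xi,\zeta)\,(v')^\top .
\]
The map $(\xi,\zeta)\mapsto(\xi,\zeta/\Lambda)$ tends to the identity in $C^\infty({\cal Q})$. Inverting it, we write $\mu\Lambda=\Theta'(f_i(\theta_i),\la v',\theta_i\ra)$, where $\Theta'\to1$ in $C^\infty$ on a fixed neighbourhood of all possible arguments. After extending $\Theta'-1$ to $\R^2$ with a fixed cut-off, we see that $\theta_i$ solves an equation \eqref{stable} for $f_i$. So it takes at most $\nu$ values. Finally, $\theta_i$ determines $(\xi,\zeta)$, hence $(z,\mu)$, and hence the whole solution.

The total is at most $2\nu+B$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\nu(n)<\infty$ be the least integer such that every sphere $S^{r-1}$ with $2\le r\le n$ carries a smooth function of stable count at most $\nu(n)$. By \eqref{dims} and Lemma \ref{compose},
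\[
\nu(N)\le\max\big\{\nu(m+2k),\ 2\nu(\lfloor N/k\rfloor)+B\big\}\qquad(N\ge m+2k).
\]
Iteration gives $\nu(N)\le C\,N^{\log2/\log k}$, with $C$ depending only on $k$. Choose $k$ with $\log2/\log k\le\gamma$. Take $h$ on $S^{N-1}$ of stable count at most $\nu(N)$, and define $V$ by \eqref{V} with $c$ arbitrarily small.
\end{proof}

\subsection{Open questions}

We have shown that the number of stationary points which the data can force in a smooth least-square problem on the sphere grows more slowly than any power of the dimension. The same holds for concurrent normals to smooth convex bodies. Our method leaves several points undecided: (i) whether this number tends to infinity at all, and if so at what rate; (ii) the smallest dimension in which it is less than $2N$; (iii) whether the bound $N^{o(1)}$, and not only $o(N)$, holds for an open set of maps; (iv) the size of $\max_b{\cal N}(V,b)$ for natural ensembles of random nonlinear maps $V$.

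\end{document}
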